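# Does a Longer Episode Cost More Privacy? Horizon-Free Regret for Differentially Private Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In private reinforcement learning, each episode belongs to one user, whose whole trajectory must be protected. Existing algorithms add noise that grows with the horizon $H$. Their regret is therefore polynomial in $H$ even when an episode's total reward is at most $1$, while the known lower bounds have no such factor. We show that the factor is unnecessary.

For time-homogeneous MDPs with $S$ states, $A$ actions and $K$ episodes, we give a polynomial-time algorithm with regret $\widetilde O(\sqrt{SAK}+S^2A/\varepsilon)$ under $(\varepsilon,\delta)$-joint differential privacy. Under $\varepsilon$-local differential privacy its regret is $\widetilde O(S^2A\sqrt K/\varepsilon)$, and each user sends a single bit. Both bounds, and a third for pure joint privacy, depend on $H$ only through logarithms. The analysis builds on the monotonic value propagation and total variance arguments of Zhang, Ji and Du (2021). The new ingredient is a trajectory summary of polylogarithmic Euclidean norm, whose perturbation can be charged to the variance of the value function.

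## 1 Introduction

Bandit and reinforcement learning (RL) algorithms often learn from people, such as patients, students and customers. Differential privacy asks that what the learner does for later users reveal little about an earlier one. In a bandit problem, a user contributes one observation. In episodic RL, a user contributes $H$ dependent observations, all of which must be hidden together.

Without privacy, long episodes are known to be almost harmless. When total reward is at most $1$, the MVP algorithm of Zhang, Ji and Du (2021) has regret $\widetilde O(\sqrt{SAK}+S^2A)$, where $\widetilde O$ hides logarithms, including those of $H$. This is possible because a long episode supplies many samples. For privacy, that same feature is an obstacle, since one user can change a visit count by $H$. This raises the following question.

<p align="center"><b>Must the cost of privacy grow polynomially with the length of an episode?</b></p>

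The existing bounds leave this open in both standard models. With total reward normalized to $1$, the best upper bounds we know of charge $\widetilde O(S^2AH^2/\varepsilon)$ for joint privacy (JDP) and $\widetilde O(S^2AH^2\sqrt K/\varepsilon)$ for local privacy (LDP). The lower bounds of Vietri et al. (2020) and Garcelon et al. (2021) correspond to $SA/\varepsilon$ and $\sqrt{SAK}/\varepsilon$.

### 1.1 Main Results

We answer the question negatively with an algorithm called Private Monotonic Value Propagation (PMVP).

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $\delta,\gamma\in(0,1/2]$. Under Assumption 1 (bounded total reward), PMVP can be instantiated in each of the following ways. Each regret bound holds with probability at least $1-\gamma$.*

1. *It is $(\varepsilon,\delta)$-JDP, with regret $\widetilde O\big(\sqrt{SAK}+S^2A\sqrt{\ln(1/\delta)}/\varepsilon\big)$.*
2. *It is $(\varepsilon,0)$-JDP, with regret $\widetilde O\big(\sqrt{SAK}+S^2A\min\{H,S\sqrt A\}/\varepsilon\big)$.*
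3. *It is $\varepsilon$-LDP, each user sends one bit, and the regret is $\widetilde O\big(S^2A\sqrt K/\varepsilon\big)$.*

*Here $\widetilde O$ hides a polynomial in $\log(SAHK/\gamma)$. The running time is polynomial in $S,A,H,K$.*

The theorem has three consequences.

- It settles the dependence on $H$ in both privacy models, up to logarithms. No exponent of $S$, $A$, $K$ or $1/\varepsilon$ is worse than in the earlier bounds (Table 1).
- For constant $\varepsilon$, the first bound equals that of non-private MVP up to logarithms. For $K\ge S^3A/\varepsilon^2$, it matches the non-private contextual bandit lower bound $\Omega(\sqrt{SAK})$ up to logarithms.
- Horizon-free $\sqrt K$ regret needs only one bit of feedback per episode.

We do not determine the optimal powers of $S$ and $A$ in the privacy terms.

| Algorithm | Privacy | Regret due to privacy | Log $H$ |
|---|---|---|---|
| Vietri et al. (2020); Chowdhury and Zhou (2022); Qiao and Wang (2023) | $(\varepsilon,0)$-JDP | $S^2AH^2/\varepsilon$ | No |
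| **PMVP** | $(\varepsilon,0)$-JDP | $S^2A\min\{H,S\sqrt A\}/\varepsilon$ | Yes |
| **PMVP** | $(\varepsilon,\delta)$-JDP | $S^2A/\varepsilon$ | Yes |
| Garcelon et al. (2021); Chowdhury and Zhou (2022); Qiao and Wang (2023) | $\varepsilon$-LDP | $S^2AH^2\sqrt K/\varepsilon$ | No |
| **PMVP** | $\varepsilon$-LDP | $S^2A\sqrt K/\varepsilon$ | Yes |

*Table 1. Logarithms are omitted. Earlier bounds are divided by $H$ to normalize the total reward. Some of them also allow transitions that vary with the step; see Section 3.*

Two new ideas make the approach of Zhang et al. (2021) compatible with privacy.

1. We center and rescale each user's counts by a public estimate of the model. The resulting message has small norm, and errors in it cost regret in proportion to the variance of the value function.
2. We keep a logarithmic number of estimates, each allowing one user a different amount of influence. Episodes that exceed a strict allowance are rare enough to be charged to a more permissive, noisier estimate.

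## 2 Preliminaries

**Notations.** For a distribution $p$ and a function $y$ on a finite set, $py$ is the mean of $y$ and $\mathbb V(p,y)$ is its variance. We write $x^+=\max\{x,0\}$, use $\mathbb I[\cdot]$ for indicators, and write $z=(s,a)$ for a state-action pair.

**Episodic Reinforcement Learning.** An episode has $H$ steps. Playing $z$ yields a reward in $[0,1]$ with mean $r(z)$, and a next state. Their joint law is unknown and does not depend on the step. Policies may depend on the step. We write $V_h^\pi$, $V_h^*$ and $Q_h^*$ for the usual value functions, which vanish at $h=H+1$.

**Assumption 1 (Bounded Total Reward).** $V_h^*(s)\le1$ for all $h$ and $s$.

This holds if the total reward from every state is at most $1$ almost surely. In particular, it holds if rewards lie in $[0,1/H]$.

The algorithm replaces each reward by a random bit with that mean. An *outcome* $o=(b,s')$ consists of this bit and the next state, so there are $d=2S$ outcomes. Let $P_z$ be the outcome law of $z$. A value function $V_h$ defines the function
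$$y_h(b,s')=b+V_h(s'),$$
and $V_h^*$ defines $y_h^*$ in the same way. Thus $Q_h^*(z)=P_zy_{h+1}^*$. We regard functions of the next state as functions of the outcome.

Episode $k$ starts at an arbitrary state $s_1^k$ and uses a policy $\pi^k$. The regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

**Privacy.** Following Vietri et al. (2020), a user specifies an initial state and the rewards and states that result from every action sequence. Regret is measured for users generated by the MDP. Privacy must hold for arbitrary users.

Random variables $X,X'$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr[X\in B]\le e^\varepsilon\Pr[X'\in B]+\delta$ for all $B$, and likewise with $X$ and $X'$ exchanged. An algorithm is *$(\varepsilon,\delta)$-JDP* if replacing any one user leaves the collection of actions given to all other users $(\varepsilon,\delta)$-indistinguishable.

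In the local model (Garcelon et al., 2021), each user runs a published policy and sends a randomized report. The learner sees nothing else. The protocol is *$\varepsilon$-LDP* if, whatever is published, the reports of any two users are $(\varepsilon,0)$-indistinguishable.

## 3 Background and Related Work

**Horizon Dependence.** Jiang and Agarwal (2018) asked whether sample complexity must be polynomial in $H$ when total reward is bounded. Wang et al. (2020) obtained a logarithmic dependence, and Zhang et al. (2021) obtained it efficiently and with the optimal leading term. Li et al. (2021), Zhang et al. (2022) and Zhou et al. (2026) study bounds with no dependence on $H$ at all. Wu et al. (2021) adapt MVP to corrupted data. None of these works provides privacy.

**Previous Private Regret Bounds.** The earlier algorithms in Table 1 add noise to visit counts and enlarge the exploration bonus to compensate. Chowdhury and Zhou (2022) and Qiao and Wang (2023) allow a different transition law at each step. In that larger model, polynomial dependence on $H$ is unavoidable even without privacy, and Qiao and Wang attain the optimal non-private term $\widetilde O(\sqrt{SAHK})$.

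Keeping separate counts for each step accounts for one factor of $H$ in their privacy term. The other comes from the sensitivity of the counts, and it remains in the time-homogeneous model. We borrow from these works the separation between learner and private counter, and the projection of noisy estimates onto valid distributions.

**Tools from Private Estimation.** Centering a user's data before clipping is standard in user-level privacy (Levy et al., 2021). Rescaling by successively better private estimates appears in Kamath et al. (2019). Those works assume independent samples in prescribed numbers. Here, the number of samples that a user gives to a pair is random, depends on the outcomes, and changes with the policy. Our levels, which address this, resemble the layers of Auer (2002).

Our counters are standard. They are the tree mechanism (Dwork et al., 2010; Chan et al., 2011) and a one-bit randomizer in the style of Bassily and Smith (2015) and Duchi et al. (2018).

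## 4 Main Algorithm

User $k$ forms a message $\phi_k$ with $\|\phi_k\|_2\le1$. After episode $k$, a *counter* publishes an estimate $\tilde\Sigma_k$ of $\sum_{j\le k}\phi_j$, with $\tilde\Sigma_0=0$. The learner uses only these estimates. It is given a number $\eta$ that is meant to bound their error in each coordinate.

Set
$$\Lambda=\lceil\log_2(KH)\rceil+2,\qquad \iota=\ln\frac{10\Lambda^2S^2AKH^2}{\gamma},\qquad L=5\iota\sqrt\Lambda,\qquad E=2L\eta+\iota .$$
The *levels* are the numbers $m_0,2m_0,4m_0,\dots,m_*$. Here $m_0=2^{18}dE$, and $m_*$ is the first term that is at least $K/(SA\Lambda)$. There are at most $\Lambda$ levels. For a level $m$, put
$$\kappa_m=\frac{dE}{m},\qquad \alpha_m=6\sqrt{\iota/m}+36\kappa_m .$$
We will often use the following consequences of these definitions:
$$E\ge\iota\ge3,\qquad d\iota/m\le\kappa_m\le2^{-18},\qquad \alpha_m\le1/64 .$$

The learner publishes a table with one *entry* for each level $m$ and pair $z$. The entry holds a *quota* $M=M_m(z)$, initially $1$, and a distribution $\bar P=\bar P_{m,z}$ on outcomes, initially uniform. These determine
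$$w(o)=\sqrt{dM\bar P(o)+1},\qquad D(p,y)=\mathbb V(p,y)+\frac4M,\qquad f_{m,z}(y)=\bar Py+\alpha_mD(\bar P,y).$$
An *epoch* of an entry is a maximal run of episodes during which the entry is unchanged.

> **Algorithm 1 (PMVP).** For $k=1,\dots,K$:
>
> 1. **Plan.** Set $V_{H+1}=0$. For $h=H,\dots,1$, set
> $$Q_h(z)=\min\Big\{1,\ \min_{m:\,M_m(z)\ge2}f_{m,z}(y_{h+1})\Big\},\qquad V_h(s)=\max_aQ_h(s,a).$$
> An empty minimum is $+\infty$. Publish the greedy policy $\pi^k$.
> 2. **Act.** User $k$ follows $\pi^k$, producing pairs $z_h$ and outcomes $o_h$.
> 3. **Summarize.** Start from $\psi_k=0$, with one block of $1+d$ coordinates per entry. Step $h$ is *recorded at level $m$* if $\sum_{t<h}1/M_m(z_t)<1$. In that case, add
> $$\Big(\frac1M,\ \Big(\frac{\mathbb I[o_h=o]-\bar P(o)}{w(o)}\Big)_o\Big)$$
> to the block of the entry $(m,z_h)$, using that entry's $M,\bar P,w$. Give $\phi_k=\psi_k/\max\{L,\|\psi_k\|_2\}$ to the counter.
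> 4. **Update.** For each entry, let $k_0$ be the episode of its last update, or $0$ if there was none. Let $(\tilde c,\tilde x)$ be its block of $L(\tilde\Sigma_k-\tilde\Sigma_{k_0})$. If $\tilde c\ge m$, compute
> $$\tilde p(o)=\bar P(o)+\frac{w(o)\tilde x(o)}{mM},$$
> replace $\bar P$ by a distribution $p$ that minimizes $\max_o|p(o)-\tilde p(o)|/w(o)$, and double $M$.

The minimization in Step 4 is a linear program. We pad messages with zeros to dimension $N=3\Lambda S^2A$. Constants have not been optimized.

Theorem 1 follows from a guarantee that holds for any counter.

**Theorem 2.** *Let $\mathcal E_0$ be the event that $\|\tilde\Sigma_k-\sum_{j\le k}\phi_j\|_\infty\le\eta$ for all $k\le K$. Outside an event of probability at most $\gamma$, $\mathcal E_0$ implies*
$$\mathrm{Regret}(K)=O\big(\sqrt{SAK\Lambda\iota}+S^2A\,(1+\eta)\,\Lambda^{5/2}\iota\big).$$

## 5 Technique Overview

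This section is informal. The proofs are in Section 6 and the appendices.

**Main Difficulty.** Consider an action that usually leaves the state unchanged, but with probability about $1/H$ moves to a goal or a trap. An episode contains about $H$ uninformative transitions and one informative transition. Noise of size $H/\varepsilon$ on each count hides the informative transitions until $K$ is about $H/\varepsilon$. Keeping only the first few transitions of each user reduces the noise, but almost always discards the informative one.

**Technique 1: Charging the Noise to the Variance.** Suppose that $\bar P$ is close to $P_z$. Each recorded step then adds a nearly centered vector with second moment $O(1/M)$. Recording stops when the terms $1/M$ sum to $1$. The message therefore has norm $\widetilde O(1)$, however many steps it contains.

An epoch collects about $mM$ outcomes. An error of $E$ per coordinate changes the estimate of $P_zy$ by about
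$$\frac{E}{mM}\sum_ow(o)\,|y(o)-P_zy|\ \lesssim\ \frac{dE}{m}\Big(\mathbb V(P_z,y)+\frac1M\Big).$$
The terms $1/M$ sum to $O(1)$ by construction. The variances sum to $O(1)$ plus the Bellman errors, by the total variance argument of Zhang et al. (2021). So these steps together pay only $O(dE/m)$ for the noise.

We also use the monotonicity principle of that paper. The coefficient $\alpha_m$ is small enough that $f_{m,z}$ is nondecreasing, so optimism only has to be checked at $V^*$. This keeps an extra $\sqrt S$ out of the leading term.

**Technique 2: Several Levels of Influence.** No single level suffices. A large $m$ gives an accurate estimate, but its quotas grow slowly, and $\widetilde O(SAm)$ episodes may exceed them. A small $m$ is rarely exceeded but is inaccurate.

We charge each step to the largest level whose allowance has not run out. Level $m$ is then needed only in the $\widetilde O(SAm)$ episodes that exceed level $2m$, and each of these pays $O(\alpha_m)$. The privacy part of the product is $\widetilde O(SA\cdot dE)$ at every level.

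Zhang et al. control the total variance with high probability, through a recursion over higher moments. We bound each episode's regret by probabilities of exceeding quotas, so we need only the first step of that recursion, in expectation.

## 6 Proof Outline of Theorem 1

For an entry $(m,z)$ with quota $M$, write $P=P_z$ and $u(o)=dMP(o)+1$. Call the entry *calibrated* if $M=1$, or if
$$|\bar P(o)-P(o)|\le\frac{\sqrt{u(o)}}{2dM}\qquad\text{for all }o. \tag{1}$$

Step $h$ of an episode is *covered at level $m$* if $\sum_{t\le h}1/M_m(z_t)<1$. A covered step has $M_m(z_h)\ge2$. The covered steps form a prefix of the episode, whose length we denote by $\tau_m^k$. Let $\Pr_k$ and $\mathbb E_k$ condition on everything before episode $k$ and on $s_1^k$. Put $q_m^k=\Pr_k[\tau_m^k<H]$.

### 6.1 Proof of Optimism

We define three events.

- $\mathcal E_1$: for every entry, each of its first $\Lambda$ epochs, and every $n$, the empirical law $\hat P$ of the first $n$ outcomes recorded in that epoch satisfies
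$$|\hat P(o)-P(o)|\le\sqrt{2P(o)\iota/n}+\iota/n\qquad\text{for all }o, \tag{2}$$
$$|(\hat P-P)y_{h+1}^*|\le\sqrt{2\mathbb V(P,y_{h+1}^*)\iota/n}+2\iota/n\qquad\text{for all }h. \tag{3}$$
- $\mathcal E_2$: $\|\psi_k\|_2\le L$ in every episode that starts with all entries calibrated.
- $\mathcal E_3$: $\sum_kq_m^k\le2\sum_k\mathbb I[\tau_m^k<H]+2\iota$ for every level $m$.

**Lemma 3.** $\Pr[\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3]\ge1-\gamma$.

Lemmas 4–9 are stated on $\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. The first shows that accurate estimates and short messages sustain each other.

**Lemma 4.** *All entries are always calibrated, and $\psi_k=L\phi_k$ for all $k$. Each entry has at most $\Lambda$ epochs, and an epoch with quota $M$ records at most $2mM$ outcomes. If an entry currently has quota $M\ge2$, then its previous epoch recorded $n\ge mM/4$ outcomes, whose empirical law $\hat P$ satisfies*
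$$|\bar P(o)-\hat P(o)|\le18\kappa_m\frac{\sqrt{u(o)}}{dM}\qquad\text{for all }o. \tag{4}$$

**Lemma 5.** *In every episode, $Q_h^*\le Q_h\le1$ for all $h$.*

### 6.2 Bounding the Bellman Error

**Lemma 6.** *In every episode, for every $h$ and every entry $(m,z)$ with $M\ge2$,*
$$Q_h(z)-P_zy_{h+1}\le4\alpha_mD(P_z,y_{h+1})+\tfrac18\mathbb V(P_z,V_{h+1}-V_{h+1}^*).$$

### 6.3 Regret Analysis

Fix an episode $k$. The conclusions of Lemmas 5 and 6 concern only the table at its start. We fix a table that satisfies them and take expectations over the next trajectory, with no further conditioning. Define
$$\beta_h=\big(V_h(s_h)-P_{z_h}y_{h+1}\big)^+,\qquad \sigma_h^2=\mathbb V(P_{z_h},y_{h+1}),\qquad \tilde\sigma_h^2=\mathbb V(P_{z_h},V_{h+1}-V_{h+1}^*).$$

Let $J_m$ be the set of steps covered at level $m$ and at no larger level. These sets are intervals, and they partition $\{1,\dots,\tau\}$, where $\tau=\max_m\tau_m^k$. Put
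$$p_m=\Pr\nolimits_k[J_m\ne\emptyset],\qquad B_m=\mathbb E_k\sum_{h\in J_m}\beta_h,\qquad B=\sum_mB_m .$$

**Lemma 7.** *We have $\mathbb E_k\sum_{h\in J_m}\sigma_h^2\le8p_m+4B_m$ and $\mathbb E_k\sum_{h\le\tau}\tilde\sigma_h^2\le q_{m_0}^k+2B$.*

**Lemma 8.** *The regret of episode $k$ is at most $96\alpha_{m_*}+96\sum_{m<m_*}\alpha_mq_{2m}^k+2q_{m_0}^k$.*

**Lemma 9.** *For every level $m$, $\sum_kq_m^k\le5mSA\Lambda$.*

### 6.4 Private Counters

**Lemma 10.** *For each of the following guarantees, some counter makes PMVP satisfy it and has $\Pr[\mathcal E_0]\ge1-\gamma$:*

1. *$(\varepsilon,\delta)$-JDP, with $\eta=8\Lambda\sqrt{\iota\ln(1/\delta)}/\varepsilon$;*
2. *$(\varepsilon,0)$-JDP, with $\eta=2\Lambda^2\iota\min\{3\Lambda H,\sqrt N\}/\varepsilon$;*
3. *$\varepsilon$-LDP with one bit per user, with $\eta=10\iota\sqrt K/\varepsilon$.*

**Putting All Together.** By Lemmas 8 and 9,
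$$\mathrm{Regret}(K)\le96K\alpha_{m_*}+960SA\Lambda\sum_{m<m_*}m\alpha_m+10m_0SA\Lambda .$$
Since $m_*\ge K/(SA\Lambda)$,
$$K\alpha_{m_*}\le6\sqrt{SAK\Lambda\iota}+36dE\,SA\Lambda .$$
The levels below $m_*$ form a geometric sequence bounded by $K/(SA\Lambda)$, and $m\alpha_m=6\sqrt{m\iota}+36dE$. Hence
$$\sum_{m<m_*}m\alpha_m=O\Big(\sqrt{K\iota/(SA\Lambda)}+dE\Lambda\Big).$$
The regret is therefore $O(\sqrt{SAK\Lambda\iota}+S^2AE\Lambda^2)$. Since $E=\iota(1+10\sqrt\Lambda\,\eta)$, this and Lemma 3 prove Theorem 2. Theorem 1 follows from Theorem 2 and Lemma 10, both applied with $\gamma/2$ in place of $\gamma$. ∎

## 7 Conclusion

In time-homogeneous tabular MDPs with bounded total reward, protecting a whole trajectory costs at most polylogarithmic factors in its length. This holds for approximate joint privacy, pure joint privacy and local privacy.

The dependence of the privacy cost on the size of the MDP remains open. Under joint privacy, our $S^2A/\varepsilon$ term arises because we publish an entire transition model. Reaching $SA/\varepsilon$ may require publishing only the expectations that the planner uses.

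## Appendix A. Technical Lemmas

**Lemma 11 (Bernstein's inequality).** *The average of $n$ i.i.d. variables in $[0,b]$ with variance $\sigma^2$ is within $\sqrt{2\sigma^2\iota/n}+b\iota/n$ of its mean with probability at least $1-2e^{-\iota}$.*

**Lemma 12 (Bernstein form of Pinelis, 1994, Theorem 3.4).** *Let $\xi_t$ be martingale differences in a Euclidean space. Suppose that $\|\xi_t\|_2\le b$ and $\sum_t\mathbb E[\|\xi_t\|_2^2\mid\text{past}]\le v$ almost surely. Then $\|\sum_t\xi_t\|_2\le\sqrt{2v\iota}+2b\iota/3$ with probability at least $1-2e^{-\iota}$.*

**Lemma 13.** *If $X_1,\dots,X_K$ are adapted indicators with conditional means $q_k$, then $\sum_kq_k\le2\sum_kX_k+2\iota$ with probability at least $1-e^{-\iota}$.*

*Proof.* We have $\mathbb E[e^{-X_k}\mid\text{past}]=1-(1-1/e)q_k\le e^{-q_k/2}$. Apply Markov's inequality to $\exp\sum_k(q_k/2-X_k)$. ∎

**Lemma 14 (adaptive composition; Bun and Steinke, 2016; Dwork and Roth, 2014).** *Consider two sequences of random vectors. Suppose that, given any common past, their next terms have the same law, except at a fixed set of at most $\Lambda$ positions.*

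1. *Suppose that at those positions the two laws are Gaussian with covariance $\nu^2I$ and means at Euclidean distance at most $2$. Then the sequences are $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-indistinguishable, where $\rho=2\Lambda/\nu^2$.*
2. *Suppose instead that they are products of Laplace laws of scale $\nu$, with means at $\ell_1$ distance at most $2G$. Then the sequences are $(2G\Lambda/\nu,0)$-indistinguishable.*

## Appendix B. Missing Proofs in Section 6.1

### B.1 Consequences of Calibration

Every calibrated entry satisfies
$$w(o)^2\le2u(o),\qquad \sum_o\frac{P(o)}{w(o)^2}\le\frac2M,\qquad \sum_o\frac{(\bar P(o)-P(o))^2}{w(o)^2}\le\frac1{M^2}. \tag{5}$$

If $M=1$, then $\bar P$ is uniform and $w(o)^2=2$. The three claims follow from $u\ge1$ and $\|\bar P-P\|_2^2\le2$.

If $M\ge2$, then (1) gives $|w^2-u|\le\sqrt u/2\le u/2$. Thus $u/2\le w^2\le2u$. The first sum in (5) is at most $\sum_o2P(o)/u(o)\le2/M$. By (1), each term of the second sum is at most $1/(2d^2M^2)$. This proves (5).

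For $M\ge2$, (1) also gives $|\bar P-P|\le P/2+1/(2dM)$. So each of $P$ and $\bar P$ is at most twice the other plus $1/(dM)$. Let $(p,p')$ be these two laws in either order, and let $y$ take values in $[0,2]$. Then
$$\mathbb V(p,y)\le\sum_op(o)(y(o)-p'y)^2\le2\mathbb V(p',y)+4/M .$$
Consequently,
$$D(P,y)\le2D(\bar P,y)\qquad\text{and}\qquad D(\bar P,y)\le2D(P,y). \tag{6}$$

### B.2 Proof of Lemma 3

*The event $\mathcal E_1$.* Whether a step is recorded in a given epoch of $(m,z)$ is decided before its outcome is drawn. The outcomes recorded in that epoch, extended by independent draws if necessary, are therefore i.i.d. with law $P_z$. Apply Lemma 11 and take a union bound over at most $\Lambda SA$ entries, $\Lambda$ epochs, $KH$ values of $n$, and $d+H\le3SH$ functions. The failure probability is at most $6\Lambda^2S^2AKH^2e^{-\iota}$.

*The event $\mathcal E_2$.* Fix an episode that starts with all entries calibrated, and fix a level. Let $n(z)$ be the number of recorded visits to $z$. The recording rule gives
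$$\sum_z\frac{n(z)}{M(z)}<2. \tag{7}$$
The part of $\psi_k$ at this level is the sum of three vectors.

- The first consists of the count coordinates. Its norm is at most $2$ by (7).
- The second has $n(z)(P_z-\bar P)/w$ in the block of $z$. By (5) and (7), its squared norm is at most $\sum_z(n(z)/M(z))^2\le4$.
- The third is the sum over recorded steps of $(\mathbb I[o_h=\cdot]-P_{z_h})/w$, placed in the block of $z_h$. These are martingale differences of norm at most $\sqrt2$, because $w\ge1$. By (5) and (7), their conditional second moments sum to at most $4$.

By Lemma 12, the third vector has norm at most $\sqrt{8\iota}+\iota\le3\iota$, except with probability $2e^{-\iota}$. Each level then contributes norm at most $4+3\iota\le5\iota$, so $\|\psi_k\|_2\le L$. Over all episodes and levels, the failure probability is at most $2K\Lambda e^{-\iota}$.

*The event $\mathcal E_3$.* By Lemma 13, it fails with probability at most $\Lambda e^{-\iota}$.

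The three failure probabilities sum to at most $\gamma$. ∎

### B.3 Proof of Lemma 4

We use induction on episodes. All entries are calibrated initially. Suppose that they are calibrated at the start of episodes $1,\dots,k$. By $\mathcal E_2$, we have $\psi_j=L\phi_j$ for $j\le k$.

Consider an entry in Step 4 of episode $k$, with $M,\bar P,w,u$ taken before any update. Suppose that its epoch has recorded $n$ outcomes, with empirical law $\hat P$. By $\mathcal E_0$ and $2L\eta\le E$,
$$\Big|\tilde c-\frac nM\Big|\le E,\qquad \Big|\tilde x(o)-\frac{n(\hat P(o)-\bar P(o))}{w(o)}\Big|\le E. \tag{8}$$

If there is no update, then $n/M<m+E\le2m$. If there is an update, then $n/M\ge m-E$. In that case $n/M$ was below $m+E$ before this episode, and it grew by less than $2$ by (7). So at an update,
$$|n/M-m|\le2E,\qquad\text{and hence}\qquad mM/2\le n\le2mM. \tag{9}$$
In particular, a completed epoch has $M\le n\le KH$. Quotas double, so an entry has at most $\Lambda$ epochs, counting an unfinished one. Thus $\mathcal E_1$ applies to every epoch.

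Suppose now that the entry is updated. From (2), (9) and $P(o)\le u(o)/(dM)$,
$$|\hat P(o)-P(o)|\le\Big(2\sqrt{\frac{d\iota}m}+\frac{2d\iota}m\Big)\frac{\sqrt{u(o)}}{dM}\le4\sqrt{\kappa_m}\,\frac{\sqrt{u(o)}}{dM}. \tag{10}$$

We claim that $|\hat P-\bar P|\le w/M$ in every coordinate. For $M=1$, this holds because $w\ge1$. For $M\ge2$, (1) and (10) bound the left side by $\sqrt u/(dM)$. This is at most $w/M$, because $u\le2w^2$ and $d\ge2$.

By (8), (9) and the claim,
$$|\tilde p-\hat P|\le\Big|\frac n{mM}-1\Big|\,|\hat P-\bar P|+\frac{Ew}{mM}\le\frac{3Ew}{mM}.$$
The distribution $\hat P$ is feasible in the minimization of Step 4. By the triangle inequality and (5), the minimizer $\bar P'$ satisfies
$$|\bar P'-\hat P|\le\frac{6Ew}{mM}\le9\kappa_m\frac{\sqrt u}{dM}.$$

The new quota is $M'=2M$, and the corresponding $u'$ is at least $u$. This gives (4) for the updated entry, and (9) gives $n\ge mM'/4$. Adding (10),
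$$|\bar P'-P|\le\big(9\kappa_m+4\sqrt{\kappa_m}\big)\frac{\sqrt u}{dM}\le\frac{\sqrt u}{4dM}\le\frac{\sqrt{u'}}{2dM'}.$$
So the updated entry is calibrated, which completes the induction. ∎

### B.4 Proof of Lemma 5

Fix an entry with $M\ge2$, and let $n$ and $\hat P$ be as in Lemma 4. For $y$ with values in $[0,2]$, write $\sigma^2=\mathbb V(P,y)$. The AM–GM inequality gives $\sigma/\sqrt M+2/M\le D(P,y)$.

Both $\bar P$ and $\hat P$ are distributions, so we may center $y$ at $Py$. By (4), the bound $\sqrt u\le\sqrt{dMP}+1$, and Cauchy–Schwarz,
$$|(\bar P-\hat P)y|\le\frac{18\kappa_m}{dM}\sum_o\big(\sqrt{dMP(o)}+1\big)|y(o)-Py|\le18\kappa_m\Big(\frac\sigma{\sqrt M}+\frac2M\Big)\le18\kappa_mD(P,y). \tag{11}$$
For $y^*=y_{h+1}^*$, (3) and $n\ge mM/4$ give
$$|(\hat P-P)y^*|\le\sqrt{\frac{8\iota}m}\Big(\sqrt{\frac{\mathbb V(P,y^*)}M}+\frac2M\Big)\le3\sqrt{\frac\iota m}\,D(P,y^*). \tag{12}$$
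Together with (6), these yield
$$|(\bar P-P)y^*|\le\tfrac12\alpha_mD(P,y^*)\le\alpha_mD(\bar P,y^*).$$
Hence $f_{m,z}(y_{h+1}^*)\ge Q_h^*(z)$.

Next, $f_{m,z}$ is nondecreasing in each coordinate on $[0,2]^d$, since
$$\frac{\partial f_{m,z}}{\partial y(o)}=\bar P(o)\big(1+2\alpha_m(y(o)-\bar Py)\big)\ge\bar P(o)(1-4\alpha_m)\ge0 .$$

We finish by backward induction on $h$. If $V_{h+1}^*\le V_{h+1}\le1$, then every entry with $M\ge2$ satisfies
$$f_{m,z}(y_{h+1})\ge f_{m,z}(y_{h+1}^*)\ge Q_h^*(z).$$
Also $Q_h^*\le1$ by Assumption 1. Therefore $Q_h^*\le Q_h\le1$. ∎

## Appendix C. Missing Proofs in Section 6.2

### C.1 Proof of Lemma 6

Write $y=y_{h+1}$, $y^*=y_{h+1}^*$, $D=D(P,y)$ and $\tilde\sigma^2=\mathbb V(P,y-y^*)$. By Step 1 and (6),
$$Q_h(z)-Py\le(\bar P-\hat P)y+(\hat P-P)y^*+(\hat P-P)(y-y^*)+2\alpha_mD .$$

We have $D(P,y^*)\le2D+2\tilde\sigma^2$. So by (11) and (12), the first two terms sum to at most $\alpha_mD+\alpha_m\tilde\sigma^2$.

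By Lemma 5, $y-y^*$ takes values in $[0,1]$. Center it at its mean under $P$, and apply (2), Cauchy–Schwarz and $n\ge mM/4$:
$$|(\hat P-P)(y-y^*)|\le\tilde\sigma\sqrt{\frac{2d\iota}n}+\frac{d\iota}n\le\tilde\sigma\sqrt{\frac{8\kappa_m}M}+\frac{4\kappa_m}M\le\frac{\tilde\sigma^2}{16}+\frac{36\kappa_m}M .$$
Finally, $36\kappa_m/M\le\alpha_mD/4$ and $\alpha_m\le1/16$. Adding the bounds proves the lemma. ∎

## Appendix D. Missing Proofs in Section 6.3

The events $\{h\in J_m\}$ and $\{h\le\tau\}$ are determined by $z_1,\dots,z_h$. In expected sums over these steps, we may therefore replace $P_{z_h}g$ by $g(o_h)$. Note also that $\Pr_k[\tau<H]\le q_{m_0}^k$.

### D.1 Proof of Lemma 7

For a function $g$ with values in $[0,1]$ and a number $x\in[0,1]$,
$$\mathbb V(P,g)=Pg^2-x^2+\big(x^2-(Pg)^2\big)\le Pg^2-x^2+2(x-Pg)^+. \tag{13}$$

For the first claim, take $g=V_{h+1}$ and $x=V_h(s_h)$. Then $(x-P_{z_h}g)^+\le\beta_h+r(z_h)$. The reward bit has variance at most $r(z_h)$, so
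$$\sigma_h^2\le2r(z_h)+2\mathbb V(P_{z_h},V_{h+1})\le2\big(P_{z_h}V_{h+1}^2-V_h(s_h)^2\big)+4\beta_h+6r(z_h).$$
Sum over $J_m$ and take expectations. Since $J_m$ is an interval, the terms in parentheses telescope in expectation to at most $p_m$. The first step of $J_m$ is a stopping time, and the expected reward from that step onward is at most $1$. Hence $\mathbb E_k\sum_{h\in J_m}r(z_h)\le p_m$. The total is at most $8p_m+4B_m$.

For the second claim, let $\Delta_h=V_h-V_h^*$, which lies in $[0,1]$. Since $V_h^*(s_h)\ge P_{z_h}y_{h+1}^*$, we have $\Delta_h(s_h)-P_{z_h}\Delta_{h+1}\le\beta_h$. By (13),
$$\tilde\sigma_h^2\le P_{z_h}\Delta_{h+1}^2-\Delta_h(s_h)^2+2\beta_h .$$
The expected sum over $h\le\tau$ is at most $\mathbb E_k\Delta_{\tau+1}(s_{\tau+1})^2+2B$. Since $\Delta_{H+1}=0$, this is at most $q_{m_0}^k+2B$. ∎

### D.2 Proof of Lemma 8

Every $h\in J_m$ has $M_m(z_h)\ge2$ and $V_h(s_h)=Q_h(z_h)$, so Lemma 6 bounds $\beta_h$. Also $\sum_{h\in J_m}1/M_m(z_h)\le\mathbb I[J_m\ne\emptyset]$. By Lemma 7,
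$$B_m\le4\alpha_m(12p_m+4B_m)+\frac18\,\mathbb E_k\sum_{h\in J_m}\tilde\sigma_h^2 .$$
Sum over $m$, and use $16\alpha_m\le1/4$ and the second part of Lemma 7:
$$B\le48\sum_m\alpha_mp_m+\frac B4+\frac{q_{m_0}^k+2B}8 .$$
Since $B$ is finite, $B\le96\sum_m\alpha_mp_m+q_{m_0}^k/4$.

The Bellman equation for $\pi^k$ gives
$$(V_h-V_h^{\pi^k})(s_h)\le\beta_h+P_{z_h}(V_{h+1}-V_{h+1}^{\pi^k}).$$
Telescope over $h\le\tau$. The remainder is $0$ if $\tau=H$, and at most $1$ otherwise. By Lemma 5, the regret of the episode is therefore at most $B+q_{m_0}^k$.

Finally, $p_{m_*}\le1$. For $m<m_*$, a step of $J_m$ is not covered at level $2m$, so $p_m\le q_{2m}^k$. ∎

### D.3 Proof of Lemma 9

Give each step recorded at level $m$ the weight $1/M_m(z_h)$. An episode with $\tau_m^k<H$ records total weight at least $1$. By Lemma 4, each epoch receives weight at most $2m$, and level $m$ has at most $SA\Lambda$ epochs in all. So at most $2mSA\Lambda$ episodes have $\tau_m^k<H$. By $\mathcal E_3$,
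$$\sum_kq_m^k\le4mSA\Lambda+2\iota\le5mSA\Lambda .\qquad∎$$

## Appendix E. Missing Proofs in Section 6.4

### E.1 Proof of Lemma 10

For arbitrary users, $\|\phi_k\|_2\le1$. Each recorded step adds a vector of $\ell_1$ norm at most $3$ at each level, and $L\ge1$. Hence
$$\|\phi_k\|_1\le G:=\min\{3\Lambda H,\sqrt N\}.$$
We also use $2KNe^{-\iota}\le\gamma$.

*Parts 1 and 2.* Whenever a dyadic interval of episodes ends, release the sum of its messages plus independent noise in every coordinate. There are at most $2K$ such intervals, and each episode lies in at most $\Lambda$ of them. Obtain $\tilde\Sigma_k$ by adding the releases of at most $\Lambda$ intervals that partition $\{1,\dots,k\}$.

To prove privacy, fix the coins used to round rewards, and replace user $k$. The table and policy of each episode are functions of earlier releases. Given the same earlier releases, every other user therefore forms the same message. Only intervals containing $k$ have different conditional laws. Their means differ by at most $2$ in $\ell_2$ and at most $2G$ in $\ell_1$.

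For part 1, use Gaussian noise with standard deviation $\nu=5\sqrt{\Lambda\ln(1/\delta)}/\varepsilon$. In Lemma 14 this gives $\rho=2\varepsilon^2/(25\ln(1/\delta))$, and so $\rho+2\sqrt{\rho\ln(1/\delta)}\le\varepsilon$. Except with probability $2KNe^{-\iota}$, all coordinates of all prefix errors are at most $\nu\sqrt{2\Lambda\iota}\le\eta$.

For part 2, use Laplace noise of scale $\nu=2G\Lambda/\varepsilon$. Lemma 14 gives $(\varepsilon,0)$-indistinguishability. Except with probability $2KNe^{-\iota}$, every noise coordinate is at most $\nu\iota$ in absolute value. All prefix errors are then at most $\Lambda\nu\iota=\eta$.

In both cases, the actions of the other users are functions of the releases and their own data. Joint privacy follows by post-processing. This is the billboard argument of Hsu et al. (2014).

*Part 3.* For episode $k$, publish a fresh uniform vector $g_k\in\{\pm1\}^N$, independent of the trajectory. Let $R=2\sqrt\iota$, and let $t_k$ be $\langle g_k,\phi_k\rangle$ clipped to $[-R,R]$. The user sends one random sign $b_k$ with mean $\varepsilon t_k/(3R)$. For any $g_k$ and any two users, the probabilities of either sign differ by a factor of at most
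$$\frac{1+\varepsilon/3}{1-\varepsilon/3}\le e^\varepsilon .$$
So the protocol is $\varepsilon$-LDP.

Set $\tilde\Sigma_k=\sum_{j\le k}(3R/\varepsilon)\,b_jg_j$. Given the past and $\phi_j$, the $j$th term has mean $\mathbb E[t_jg_j]$. Without clipping, this mean would be $\phi_j$. By Cauchy–Schwarz and Hoeffding's inequality, clipping changes each coordinate of the mean by at most
$$\Pr\big[|\langle g_j,\phi_j\rangle|>R\big]^{1/2}\le\sqrt2\,e^{-\iota}\le1/K .$$
Each coordinate of each term lies in $[-3R/\varepsilon,3R/\varepsilon]$. By the Azuma–Hoeffding inequality, except with probability $2KNe^{-\iota}$, all coordinates of all prefix errors are at most
$$1+\frac{3R}\varepsilon\sqrt{2K\iota}\le\frac{10\iota\sqrt K}\varepsilon .\qquad∎$$
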